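# LLM Detection as a Measurement: Identifying Backfire without Observing LLM Usage

Claude

*Autonomous unpublished manuscript*

## Abstract

Institutions deploy LLM detectors to discourage LLM usage, but Jagadeesan, Hashimoto, and Kleinberg recently showed that a detector can backfire and lead strategic users to rely on the LLM more. Since usage is hidden, we ask whether an institution can find out that this has happened.

Varying the detector is not enough in general. In their model, a user who is fully deterred and a user who switches fully to the LLM can have the same optimal outputs under every nondecreasing penalty schedule. Varying the price of LLM usage as well is enough. If users maximize a utility that is linear in the penalty and in a usage subsidy, then the detector's mean effect on usage, averaged over the subsidy range, is an explicit integral of flag rates. No knowledge of quality, gaming costs, or user types is needed.

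We then find the minimax error for the effect at the prevailing price, given $n$ users and $k$ submissions per user. For deterministic flags, Lipschitz mean demand, and users who optimize each submission separately, it is of order $n^{-1/4}$ for $k=1$ and $(2^kn)^{-1/3}+n^{-1/2}$ for $k\ge2$. We also show that the known necessary and sufficient conditions for backfire are equivalent.

## 1 Introduction

Schools and publication venues increasingly screen submissions for LLM-generated text, often with the aim of reducing LLM usage. Jagadeesan, Hashimoto, and Kleinberg [2026], henceforth JHK, showed that screening can have the opposite effect. In their model, a user chooses how much of a task to delegate to an LLM and then edits the draft to evade detection. Because editing also repairs some of the LLM's defects, a user who must edit anyway may delegate more. We say that the detector *backfires* on such a user.

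This failure is hard to notice. JHK also prove that introducing a detector never raises the detected attribute, so the statistic that the institution sees improves in either case. Usage itself is unobserved, which is the reason for having a detector. A randomized trial of the detector does not help directly, because its outcome variable is missing for every participant.

In this work, we ask: *can an institution measure its detector's effect on LLM usage without ever observing LLM usage?* We show that it can, by also varying the cost of using the LLM and recording who gets flagged.

- **Evidence from outputs.** We construct two JHK users, with the same quality function and gaming costs, who have the same optimal outputs under every nondecreasing penalty schedule. A threshold detector moves the usage of one from $0$ to $1$ and of the other from $1$ to $0$ (Section 3; Theorem 1).

- **Evidence from prices.** Suppose utility is linear in the penalty and in a usage subsidy. Then flag rates at two subsidy levels, across penalties from zero to the deployed one, determine the mean effect on usage averaged between those levels (Section 4; Theorem 2). With deterministic flags, two submissions per user determine the distribution of this effect across users (Corollary 1). In the JHK model with finite costs, backfire is possible exactly when a cheaper LLM can cause a flagged user to stop being flagged. The same theorem closes the gap between JHK's necessary and sufficient conditions (Theorem 3).

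- **Sample complexity.** For deterministic flags and Lipschitz mean demand, we find the minimax error, up to absolute constants, for all numbers of users and submissions (Section 5; Theorem 4). Here users optimize each submission separately, and subsidies are at most a quarter of the deployed penalty. About $\frac12\log_2 n$ submissions from each of $n$ users are necessary and sufficient for the $n^{-1/2}$ rate that direct observation of usage would give. The lower bound covers fully adaptive experiments that observe flags, and it applies even to deciding the sign of the effect.

Together, these results show that a detector which users can evade can still be used to measure its own effect on their behavior.

### 1.1 Related Work

**LLM detection and deterrence.** The closest work is JHK, whose model combines strategic classification [Hardt et al., 2016] with delegation to an LLM. They give a sufficient condition and a necessary condition for backfire, and note that these match for linear quality. They do not study identification. Corpus-level estimates of LLM usage rely on traces in the text [Liang et al., 2025], and some of these traces have faded after being publicized [Geng and Trotta, 2025]. The possibility that sanctions increase offending when offenders can invest in avoidance is known in law and economics [Stanley, 1995; Nussim and Tabbach, 2009].

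**Revealed preference.** The identity in Theorem 2 is an integrated form of the classical symmetry of cross-price effects [Hotelling, 1932], and we prove it by the envelope argument of Milgrom and Segal [2002]. Allen and Rehbeck [2019] use this symmetry for identification from observed mean demands. Kono [2025] studies its testability under income effects, including the value of observing a consumer twice. Our contribution here is the application: being flagged is an observed good with a controllable price, and it reveals the response of a good that is never observed. Recovering a mean from responses to random bids is standard [Lewbel, 1997], and Corollary 1(b) is a bound of the type due to Makarov [1982].

**Derivative estimation from limited data.** The exponents $1/4$ and $1/3$ are familiar for forward differences with independent and common random numbers [Glynn, 1989; L'Ecuyer and Perron, 1994]. Our estimators combine those ideas with bisection. Lam et al. [2021] prove minimax lower bounds for independent noisy evaluations, whereas we allow repeated adaptive queries to the same user. Barnes et al. [2020] bound the Fisher information of interactive $k$-bit messages, and our Lemma 3 follows their approach. Bounds for arbitrary messages cannot give our rates, since one unrestricted bit per user already allows error $O(n^{-1/2})$. The additional ingredient is a geometric inequality for threshold queries (Lemma 2).

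## 2 Model

Our impossibility results are proved within the JHK model. Our identification results and estimators hold in a larger one.

### 2.1 The JHK Model

An output $z\in\mathbb R^D$ has quality $Q(z)=\sum_iQ_i(z_i)$. Each $Q_i$ is concave and twice continuously differentiable, and $Q_1$ is monotone. The output is flagged if $z_1>\nu$.

A user has a type $(h,\ell,\gamma)$, consisting of a human output, an LLM output with $\ell_1>h_1$, and a production cost $\gamma\ge0$. The user picks a usage level $\alpha\in[0,1]$, obtains the *draft* $m(\alpha)=\alpha\ell+(1-\alpha)h$, and edits it to some $z\le m(\alpha)$. Editing costs $C(m,z)=\sum_iC_i(m_i,z_i)$. We work with finite costs, so each $C_i(x,y)$ is twice continuously differentiable on $\{y\le x\}$ and satisfies:

- **(A1)** $C_i(x,y)>Q_i(y)-Q_i(x)$ for $y<x$.
- **(A2)** $C_i$ is strictly increasing in $x$ and strictly decreasing in $y$.
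- **(A3)** $C_i\ge0$, with equality exactly when $x=y$.
- **(A4)** $C_i(x,y)\to\infty$ as $x\to\infty$.
- **(A5)** For each $x_0$, $\sup_{x\ge x_0}\big(Q_i(y)-C_i(x,y)\big)\to-\infty$ as $y\to-\infty$.

Given a penalty $b$ and a usage subsidy $s$, the user maximizes
$$Q(z)-\gamma(1-\alpha)-C(m(\alpha),z)-b\cdot1[z_1>\nu]+s\alpha .$$
Ties go to lower $\alpha$ and then to lower $z_1$. The subsidy is our only addition, and it is equivalent to replacing $\gamma$ by $\gamma+s$. A *JHK population* consists of $Q$, $C$, $\nu$, and a distribution over types.

### 2.2 General Users

A general user has a set of workflows. Each workflow $w$ has a base utility $u(w)$, a usage level $\alpha(w)\in[0,1]$, and a probability $p(w)\in[0,1]$ of being flagged. The function $u$ is bounded above. The user chooses a workflow attaining
$$V(b,s)=\sup_w\ \big(u(w)+s\,\alpha(w)-b\,p(w)\big).$$
We write $\alpha(b,s)$ and $p(b,s)$ for the usage and flag probability of this choice, and allow any measurable tie-breaking. Flags are *deterministic* if $p$ takes only the values $0$ and $1$.

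A population is any distribution over such users. This covers nonseparable quality, user-specific gaming costs, arbitrary detectors, and a detection boundary known only in distribution.

### 2.3 The Effect on Usage

Let $\beta>0$ be the deployed penalty. Having no detector corresponds to $b=0$. The detector's effect on a user, and its mean over the population, are
$$\Delta(s)=\alpha(\beta,s)-\alpha(0,s),\qquad \tau(s)=\mathbb E[\Delta(s)].$$
The detector backfires on average at the prevailing price if $\tau(0)>0$. The *flag rate* is $F(b,s)=\mathbb E[p(b,s)]$.

**Example 1.** An instructor scans every submission and tells each student the probability with which a flag will be enforced. Announcing probability $b/\beta$ implements the penalty $b$. A discount on the per-token price of an LLM implements a subsidy, provided that token consumption is proportional to delegation. The instructor does not need access to the student's conversations or bills.

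## 3 Evidence from Outputs

One might hope to infer the effect on usage by trying many detectors and studying the outputs. To give this approach full scope, we replace $b\cdot1[z_1>\nu]$ by an arbitrary nondecreasing penalty schedule $P(z_1)$. This includes all thresholds, randomized thresholds, and graded penalties.

**Theorem 1.** *There are $Q$ and $C$ in the JHK model with $D=1$, and two types $t_+$ and $t_-$, such that the following hold at subsidy $0$.*

1. *For every nondecreasing $P:\mathbb R\to\mathbb R$, the two types have the same set of optimal outputs.*
2. *For $\nu=0$ and every $\beta>1$, the detector changes the usage of $t_+$ from $0$ to $1$ and the usage of $t_-$ from $1$ to $0$. All four optimal choices are unique.*

Mixtures of these types realize every value $\tau(0)\in[-1,1]$. An institution that knows $Q$ and $C$ and sees entire outputs cannot distinguish the mixtures, unless it relies on how exact ties between outputs are broken. The costs are specially constructed, so the theorem rules out a general method and leaves room for methods tailored to particular costs.

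**Proof sketch of Theorem 1.** Without a detector, both users submit the output $1$. It is the human output of $t_+$ and the LLM output of $t_-$. We arrange that reaching any $y\le1$ costs each user exactly $1-y$. User $t_-$ reaches low outputs by delegating less, while $t_+$ reaches them by delegating everything and editing. The proof is in Appendix A.

## 4 Evidence from Prices

The two users in Theorem 1 react differently when the LLM becomes cheaper. Evasion becomes more attractive to $t_+$ and less attractive to $t_-$. This difference identifies the effect in general.

### 4.1 Identifying the Effect on Usage

Fix $\sigma>0$, and let $\bar\Delta=\frac1\sigma\int_0^\sigma\Delta(s)\,ds$ be a user's effect averaged over subsidies in $[0,\sigma]$.

**Theorem 2.** *Every general user satisfies*
$$\int_0^\sigma\Delta(s)\,ds=\int_0^\beta\big(p(b,0)-p(b,\sigma)\big)\,db. \tag{1}$$
*Consequently, every population satisfies*
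$$\mathbb E[\bar\Delta]=\frac1\sigma\int_0^\beta\big(F(b,0)-F(b,\sigma)\big)\,db. \tag{2}$$

In words, draw the penalty uniformly from $[0,\beta]$. The detector raises mean usage over the subsidy range exactly when the subsidy *lowers* the flag rate. The size of the effect is $\beta/\sigma$ times the drop. If $\tau$ is continuous at $0$, letting $\sigma\to0$ identifies $\tau(0)$.

Only the change in usage is identified. A user who is never flagged could have any usage level. Low penalties also cannot be omitted, since neither user in Theorem 1 is ever flagged when $b>2$ and $|s|\le1$.

**Proof sketch of Theorem 2.** The slope of $V$ in $s$ is usage, and its slope in $b$ is minus the flag probability. The changes in $V$ around the rectangle $[0,\beta]\times[0,\sigma]$ sum to zero. Two sides of the rectangle involve only usage, and the other two involve only flags. The proofs for this section are in Appendix B.

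With deterministic flags, we can also learn how many users the detector backfires on.

**Corollary 1.** *Suppose that flags are deterministic.*

*(a) The joint distributions of a user's flags at $(b,0)$ and $(b',\sigma)$, for $b,b'\in(0,\beta)$, determine the distribution of $\bar\Delta$.*

*(b) For all but countably many $b\in(0,\beta)$, we have $\Pr[\bar\Delta>0]\ge F(b,0)-F(b,\sigma)$.*

**Example 2.** Two students each accept a flag if the penalty is below 10 points. The first writes by hand and is falsely flagged. Her alternative is to have an LLM write the essay and then edit it. The second submits raw LLM text, and his alternative is to write by hand. Now make full delegation 2 points cheaper. Her break-even penalty falls to 8, and his rises to 12. The ratios $(10-8)/2=1$ and $(10-12)/2=-1$ are the effects of a strict detector on their usage.

The identity also holds approximately when users optimize approximately.

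**Proposition 1.** *If a user's chosen workflow is always within $\varepsilon$ of optimal, the two sides of (1) differ by at most $2\sqrt{2\varepsilon}\,(\sqrt\sigma+\sqrt\beta)$.*

### 4.2 Falling Flag Rates Characterize Backfire

In the JHK model, define for $x>\nu$
$$M(x)=\max_{y\le\nu}\big(Q_1(y)-C_1(x,y)\big),\qquad \phi(x)=Q_1(x)-M(x).$$
Thus $\phi(x)$ is the net cost of getting a draft with detected attribute $x$ past the detector.

**Theorem 3.** *Fix $Q$, finite costs $C$, and $\nu<\infty$ in the JHK model. The following are equivalent.*

1. *For some type and some $\beta>0$, we have $\Delta(0)>0$.*
2. *There are $x_1>x_0>\nu$ with $M(x_1)-M(x_0)>Q_1(x_1)-Q_1(x_0)$, that is, $\phi(x_1)<\phi(x_0)$.*
3. *There are $x_1>x_0>\nu$ with $M(x_1)-M(x_0)>Q_1'(x_0)(x_1-x_0)$.*
4. *For some type and some fixed penalty $b>0$, the user is flagged at subsidy $0$ and is not flagged at some positive subsidy.*

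The implications $3\Rightarrow1$ and $1\Rightarrow2$ are Theorems 1 and 2 of JHK. We add $2\Rightarrow3$, which shows that their conditions coincide for every quality function in their model. We also add the observable condition 4.

**Proof sketch of Theorem 3.** On a short interval, the right-hand sides of conditions 2 and 3 differ only at second order. A decline in $\phi$ yields a first-order decline on some short subinterval. For condition 4, a subsidy can only raise the draft's detected attribute, so it can turn a flagged user into an evader only if $\phi$ declines somewhere.

**Implications for institutions.** A decline in flagged text is naturally read as evidence of deterrence. Suppose, however, that the detector and penalty stayed fixed, and the only change was that LLM usage became cheaper. Then Corollary 1(b) and Theorem 3 make the decline evidence of backfire. We do not claim that this explains the rise-then-fall word frequencies documented by JHK, since detection practices and the LLMs themselves also changed over that period.

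## 5 Sample Complexity

We now ask how much data is needed to estimate $\tau(0)$. A large subsidy measures the effect at the wrong price, while a small subsidy changes few flags.

Call a population *$L$-regular* if flags are deterministic and, for $b\in\{0,\beta\}$, mean usage $\mathbb E[\alpha(b,s)]$ is $L$-Lipschitz in $s\in[-\beta/4,\beta/4]$. For example, this holds in the JHK model if $\gamma$ has a density bounded by $L$ given $(h,\ell)$, since usage is a monotone $[0,1]$-valued function of $\gamma+s$.

An *$(n,k)$-experiment* draws $n$ independent users and requests at most $k$ submissions from each. Each request specifies $b\in[0,\beta]$ and $s\in[-\beta/4,\beta/4]$, and returns the flag $p(b,s)$. Thus users keep their type and optimize each submission separately. Requests may be randomized, interleaved across users, and chosen in response to all earlier flags. The experiment knows $L$ and $\beta$ but nothing else about the population.

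Define
$$r(n,k)=\begin{cases}\min\big\{1,\ (L\beta)^{1/2}\,n^{-1/4}\big\}&\text{if }k=1,\\[4pt]\min\Big\{1,\ \big(\frac{L\beta}{2^kn}\big)^{1/3}+n^{-1/2}\Big\}&\text{if }k\ge2.\end{cases}$$

**Theorem 4.** *There are absolute constants $c_1,c_2>0$ such that the following hold for all $n,k\ge1$ and $L\beta\ge1$.*

*(a) Some $(n,k)$-experiment estimates $\tau(0)$ with root mean squared error at most $c_1r(n,k)$ on every $L$-regular population.*

*(b) There are two $L$-regular JHK populations, one with $\tau(0)\ge c_2r(n,k)$ and one with $\tau(0)\le-c_2r(n,k)$, such that every $(n,k)$-experiment reports the wrong sign with probability at least $1/4$ on one of them.*

Hence $r(n,k)$ is the minimax error up to constants. For fixed $L\beta$, accuracy $\varepsilon$ requires order $\varepsilon^{-4}$ users with one submission each, and order $\varepsilon^{-3}$ users with two. Each further submission is worth a doubling of the number of users, until the rate $n^{-1/2}$ is reached. For large $n$, this happens at
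$$k=\tfrac12\log_2n+\log_2(L\beta)+O(1).$$

**Proof sketch of Theorem 4.** Each user has a break-even penalty $R(s)$, and a flag reveals whether $b$ lies below it. By Theorem 2, we need to estimate the slope of $\mathbb E[R(s)]$ at $0$. For $k\ge2$, we spend $k-2$ submissions locating $R(0)$ by bisection. We then try one random nearby penalty at two subsidy levels.

For the lower bound, we build JHK users whose break-even curves consist of a random line, a common convex term, and a small common bump. Reversing the bump reverses the sign of $\tau(0)$. Any sequence of flags confines the line's intercept and slope to a convex polygon. Adaptive requests can make this polygon very thin, and the area of a thin polygon might seem highly sensitive to the bump. We show that the square root of the area changes slowly for every such polygon, however many sides it has. Each of a user's $2^k$ possible flag sequences therefore carries little information. The proof is in Appendix C.

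**Implications for institutions.** For a fixed number of scanned submissions, following the same users over several assignments is more informative than sampling new users. For fixed $L\beta$, the cost of not observing usage is then only a logarithmic factor in the number of submissions.

## 6 Discussion

We asked whether an institution can tell that its LLM detector has backfired. Responses to different detectors can be entirely uninformative. Responses to penalties together with a usage subsidy identify the effect, and Theorem 4 gives the amount of data required.

**Model discussion and limitations.** Identification requires utility that is linear in the penalty and the subsidy, and users who correctly assess their chance of being flagged. It also requires the two incentives to be measured in the same units. If a user instead values them at unknown positive rates $\lambda_b$ and $\lambda_s$, the same proof shows that the right side of (2) equals $\mathbb E[(\lambda_s/\lambda_b)\bar\Delta]$. A positive value still certifies backfire on a positive fraction of users, but need not give the sign of the unweighted mean.

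The subsidy must leave editing costs unchanged. If it also discounts LLM-based editing, that editing is counted as usage. Adaptive experiments require that users do not manipulate their future penalties. Finally, Theorem 4(b) concerns experiments that observe only flags. We have not determined whether full outputs improve the rates once subsidies are available, and we have not tested the method empirically.

## Appendix A. Proofs for Section 3

Both of our constructions use the following family of costs.

**Lemma 1.** *Let $e:\mathbb R^2\to\mathbb R$ be smooth and bounded, with bounded first derivatives. Suppose that $e(x,x)=0$ and that $c(x,y):=x-y+e(x,y)$ is positive for $y<x$. Then for all sufficiently large $\kappa\ge1$, the functions*
$$Q_1(z)=-\kappa z,\qquad C_1(x,y)=\kappa(x-y)+c(x,y)$$
*satisfy (A1)–(A5), and $Q_1(y)-C_1(x,y)=-\kappa x-c(x,y)$.*

*Proof.* The last identity is immediate. Assumptions (A1) and (A3) follow from the conditions on $c$. Assumption (A2) holds once $\kappa$ exceeds the bound on the derivatives of $e$. Assumption (A4) holds because $e$ is bounded. For (A5), every $x\ge x_0$ satisfies $-\kappa x-c(x,y)\le-(\kappa+1)x_0+y+\sup|e|$. ∎

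**Proof of Theorem 1.** Choose smooth functions $f_1,f_2,g_1,g_2:\mathbb R\to[0,1]$ as follows.

- $f_1$ is positive on $(0,2)$ and zero elsewhere.
- $f_2$ equals $1$ on $(-\infty,0]$ and $0$ on $[1/2,\infty)$.
- $g_1$ vanishes outside $(1,3)$, and $g_1(2)=1$.
- $g_2$ equals $1$ on $(-\infty,1/2]$ and $0$ on $[3/4,\infty)$.

Set
$$e(x,y)=f_1(x)f_2(y)\tanh(x-y)-\tfrac98(x-1)g_1(x)g_2(y).$$
This function is bounded, has bounded first derivatives, and vanishes on the diagonal. Let $y<x$. If $g_1(x)g_2(y)=0$, then $c(x,y)\ge x-y>0$. Otherwise $1<x<3$ and $y<3/4$, so $c(x,y)\ge(1-y)-\frac18(x-1)>0$. Thus Lemma 1 supplies $Q$ and $C$.

Take $t_+=(1,2,\kappa-\frac18)$ and $t_-=(0,1,\kappa+1)$. Up to an additive constant, the utility of $t_\pm$ from a draft $x$ and an output $y\le x$ is
$$-(1-y)-P(y)-H_\pm(x,y),$$
where
$$H_+(x,y)=f_1(x)f_2(y)\tanh(x-y)+\tfrac98(x-1)\big(1-g_1(x)g_2(y)\big),\qquad x\in[1,2],$$
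$$H_-(x,y)=f_1(x)f_2(y)\tanh(x-y),\qquad x\in[0,1].$$
Both functions are nonnegative.

*Optimal outputs.* For every $y\le1$, each user has a feasible draft with $H_\pm=0$. For $t_+$, take $x=1$ if $y\ge1/2$ and $x=2$ otherwise. For $t_-$, take $x=\max(y,0)$.

Outputs $y>1$ are feasible only for $t_+$. They give utility $-\frac18(x-1)-c(x,y)-P(y)<-P(1)$, so they are strictly worse than the output $1$. Hence for both users the optimal outputs are the minimizers of $1-y+P(y)$ over $y\le1$.

*Usage.* If $P=0$, the unique optimal output is $y=1$, and each user's unique optimal draft is $x=1$. This means $\alpha=0$ for $t_+$ and $\alpha=1$ for $t_-$.

If $P(y)=\beta\cdot1[y>0]$ with $\beta>1$, the unique optimal output is $y=0$. Since $f_1>0$ on $(0,2)$, the function $H_+(\cdot,0)$ vanishes only at $x=2$, and $H_-(\cdot,0)$ vanishes only at $x=0$. This means $\alpha=1$ for $t_+$ and $\alpha=0$ for $t_-$. ∎

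In this normalization, evasion gives utility $-1$ and every flagged output gives at most $-b$. A subsidy changes utility differences by at most $|s|$. So neither user is flagged when $b>2$ and $|s|\le1$, as claimed in Section 4.1.

## Appendix B. Proofs for Section 4

**Proof of Theorem 2.** The function $V$ is a supremum of affine functions with bounded slopes, so it is convex and Lipschitz. Evaluating the workflow chosen at $(b,s)$ at another point $(b',s')$ gives
$$V(b',s')\ge V(b,s)+(s'-s)\,\alpha(b,s)-(b'-b)\,p(b,s). \tag{3}$$
Thus $\alpha(b,s)$ is a subgradient of $V(b,\cdot)$ at $s$, and $-p(b,s)$ is a subgradient of $V(\cdot,s)$ at $b$. In particular, $\alpha$ is nondecreasing in $s$ and $p$ is nonincreasing in $b$.

A Lipschitz convex function of one variable is the integral of any selection of its subgradients. Therefore, for every $b$ and every $s$ respectively,
$$\int_0^\sigma\alpha(b,s)\,ds=V(b,\sigma)-V(b,0),\qquad\int_0^\beta p(b,s)\,db=V(0,s)-V(\beta,s). \tag{4}$$
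Both sides of (1) now equal $V(\beta,\sigma)-V(\beta,0)-V(0,\sigma)+V(0,0)$. Taking expectations gives (2). ∎

**Proof of Corollary 1.** Define the *break-even penalty* $R(s)=\int_0^\beta p(b,s)\,db\in[0,\beta]$. The function $p(\cdot,s)$ is nonincreasing and takes values in $\{0,1\}$. So for $b\in[0,\beta]$, the user is flagged if $b<R(s)$ and is not flagged if $b>R(s)$. By (1),
$$\bar\Delta=\frac{R(0)-R(\sigma)}{\sigma}. \tag{5}$$

Exclude the countably many atoms of $R(0)$ and $R(\sigma)$. For all other $b$ and $b'$, the two flags almost surely equal $1[R(0)>b]$ and $1[R(\sigma)>b']$. Their joint distributions determine the law of $(R(0),R(\sigma))$ on $[0,\beta]^2$, which gives (a). For (b),
$$F(b,0)-F(b,\sigma)\le\Pr[R(0)>b\ge R(\sigma)]\le\Pr[\bar\Delta>0].\qquad∎$$

**Proof of Proposition 1.** Inequality (3) now holds with $\varepsilon$ subtracted on the right. Fix $b$ and write $v=V(b,\cdot)$, which is nondecreasing and $1$-Lipschitz. For $t>0$,
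$$\frac{v(s)-v(s-t)-\varepsilon}{t}\le\alpha(b,s)\le\frac{v(s+t)-v(s)+\varepsilon}{t}.$$
The integral of the upper bound over $[0,\sigma]$ is
$$\frac1t\int_\sigma^{\sigma+t}v-\frac1t\int_0^tv+\frac{\varepsilon\sigma}t\ \le\ v(\sigma)-v(0)+\frac t2+\frac{\varepsilon\sigma}t.$$
The lower bound is symmetric. Taking $t=\sqrt{2\varepsilon\sigma}$ shows that the first equation in (4) holds within $\sqrt{2\varepsilon\sigma}$.

The same argument, applied to $V(b,s)+b$ as a function of $b$, shows that the second holds within $\sqrt{2\varepsilon\beta}$. Each equation is used twice in deriving (1). ∎

**Proof of Theorem 3.** JHK's Theorem 1 states that condition 3 yields a type with $\Delta(0)>0$ for all sufficiently large $\beta$. Their Theorem 2 states that condition 1 implies condition 2. It remains to prove $2\Rightarrow3$ and $2\Leftrightarrow4$.

*Condition 2 implies condition 3.* Let $\rho=\phi(x_0)-\phi(x_1)>0$, and let $K$ bound $|Q_1''|$ on $[x_0,x_1]$. Divide this interval into $N$ pieces of length $\omega=(x_1-x_0)/N$. On some piece $[x,x+\omega]$, the function $\phi$ falls by at least $\rho/N$. Hence
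$$M(x+\omega)-M(x)\ge Q_1(x+\omega)-Q_1(x)+\frac\rho N\ge Q_1'(x)\,\omega-\frac{K(x_1-x_0)^2}{2N^2}+\frac\rho N .$$
For large $N$, the right side exceeds $Q_1'(x)\,\omega$.

*Condition 4 implies condition 2.* Consider a draft with first coordinate $x$. By (A1), the user either leaves this coordinate unchanged or, if $x>\nu$, edits it to pass at net cost $\phi(x)$. By the tie-breaking rule, the output is flagged exactly when $x>\nu$ and $\phi(x)>b$.

Let $x_0$ and $x_1$ be the first coordinates of the drafts at the zero and positive subsidies. Usage is nondecreasing in the subsidy, so $x_1\ge x_0>\nu$. Therefore $\phi(x_0)>b\ge\phi(x_1)$, which also forces $x_1>x_0$.

*Condition 2 implies condition 4.* By (A2), $M$ is nonincreasing. Condition 2 then gives $Q_1(x_1)<Q_1(x_0)$, so the monotone function $Q_1$ is nonincreasing. Choose $b$ with $\phi(x_1)<b<\phi(x_0)$. It is positive by (A1).

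Take a type with $h_1=x_0$, $\ell_1=x_1$, $\gamma=0$, and $h_i=\ell_i$ for $i\ge2$. Up to a constant, its best utility at usage $\alpha$ is
$$\max\big\{Q_1(m_1(\alpha))-b,\ M(m_1(\alpha))\big\}+s\alpha .$$
The first term is bounded and nonincreasing in $\alpha$. At $s=0$, the user therefore chooses $\alpha=0$ and is flagged. As $s\to\infty$, the chosen $\alpha$ tends to $1$.

Let $y_1$ attain $M(x_1)$. Then $\phi(x)\le Q_1(x)-Q_1(y_1)+C_1(x,y_1)$, and the right side tends to $\phi(x_1)<b$ as $x\to x_1$. So the user is not flagged for large $s$. ∎

## Appendix C. Proofs for Section 5

Dividing all utilities by $\beta$ preserves (A1)–(A5) and replaces $L$ by $L\beta$. We therefore assume $\beta=1$ and $L\ge1$. Subsidies then lie in $[-1/4,1/4]$.

### C.1 Proof of Theorem 4(a)

The estimate $0$ has error at most $1$, so it suffices to achieve the other term in each minimum.

The function $\tau$ is a difference of two nondecreasing $L$-Lipschitz functions, so it is $L$-Lipschitz. For $0<\delta\le1/4$, the average $\bar\tau=\frac1\delta\int_0^\delta\tau(s)\,ds$ is therefore within $L\delta/2$ of $\tau(0)$. We construct an unbiased estimate $X$ of $\bar\tau$ from each user and average over users.

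**Case 1: $k=1$.** Draw $b$ uniformly from $[0,1]$ and $s$ uniformly from $\{0,\delta\}$. Let $X=2p(b,0)/\delta$ if $s=0$, and $X=-2p(b,\delta)/\delta$ otherwise. By (2), $\mathbb E[X]=\bar\tau$. The root mean squared error is at most
$$\frac{L\delta}2+\frac2{\delta\sqrt n}.$$
Taking $\delta=\frac14L^{-1/2}n^{-1/4}$ gives $O(L^{1/2}n^{-1/4})$.

**Case 2: $k\ge2$.** A flag at $(b,0)$ implies $R(0)\ge b$, and its absence implies $R(0)\le b$. So $k-2$ bisection steps give a closed interval $I$ of length $2^{2-k}$ containing $R(0)$. By (5), $|R(\delta)-R(0)|\le\delta$. Hence $J=(I+[-\delta,\delta])\cap[0,1]$ contains both $R(0)$ and $R(\delta)$.

Draw $b$ uniformly from $J$, request submissions at $(b,0)$ and $(b,\delta)$, and set
$$X=\frac{|J|}\delta\big(p(b,0)-p(b,\delta)\big).$$
Conditional on the user, $X$ has mean $(R(0)-R(\delta))/\delta$, so $\mathbb E[X]=\bar\tau$. Its conditional second moment is
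$$\frac{|J|\,|R(0)-R(\delta)|}{\delta^2}\le\frac{|J|}\delta\le2+\frac{4}{2^k\delta}.$$
The root mean squared error is thus at most
$$\frac{L\delta}2+\sqrt{\frac2n}+\frac2{\sqrt{2^kn\delta}}.$$
Taking $\delta=\frac14(L^22^kn)^{-1/3}$ gives $O\big((L/(2^kn))^{1/3}+n^{-1/2}\big)$. ∎

### C.2 Auxiliary Lemmas

The first lemma controls the area of the set of lines consistent with a list of flags. Its constant does not depend on the length of the list.

**Lemma 2.** *Let $\eta,\delta>0$. Let $B:\mathbb R\to\mathbb R$ satisfy $B(0)=0$ and $|B(s)-B(s')|\le\eta\min(|s-s'|,\delta)$. Consider finitely many constraints, each of the form*
$$d+as_j+\theta B(s_j)\ge t_j\qquad\text{or}\qquad d+as_j+\theta B(s_j)\le t_j .$$
*Let $A(\theta)$ be the area of the set of $(d,a)\in[\frac13,\frac23]^2$ that satisfy all of them. Then $A$ is Lipschitz, and for almost every $\theta$,*
$$|A'(\theta)|\le\eta\delta/3\qquad\text{and}\qquad A'(\theta)^2\le4\eta^2\delta\,A(\theta).$$

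*Proof.* Since $B(0)=0$, the bounds $\frac13\le d\le\frac23$ are constraints of the same form with $s_j=0$. Include them in the list.

For fixed $a$ and $\theta$, the feasible values of $d$ form an interval. Its length $\lambda(a,\theta)$ is the positive part of the smallest upper bound minus the largest lower bound. So $\lambda$ is continuous and piecewise affine, and $A(\theta)=\int\lambda(a,\theta)\,da$ is Lipschitz.

On each affine piece, either $\lambda=0$, or there are indices $i,j$ with $\partial_a\lambda=s_i-s_j$ and $\partial_\theta\lambda=B(s_i)-B(s_j)$. Put $q=\min(|\partial_a\lambda|,\delta)$. Then $|\partial_\theta\lambda|\le\eta q$ almost everywhere. Hence $|A'(\theta)|\le\eta\int q\,da$ for almost every $\theta$, which gives the first bound.

Fix such a $\theta$. As a function of $a$, the length $\lambda$ is the positive part of a concave function. It is therefore nondecreasing on $[\frac13,a^*]$ and nonincreasing on $[a^*,\frac23]$, for some $a^*$. On the first interval, $U(a):=\int_{1/3}^aq$ satisfies $U\le\lambda$. Consequently,
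$$\Big(\int_{1/3}^{a^*}q\Big)^2=2\int_{1/3}^{a^*}qU\le2\delta\int_{1/3}^{a^*}\lambda .$$
Integrating from the right endpoint gives the same bound on the second interval. Adding the two and using $(x+y)^2\le2x^2+2y^2$, we obtain $(\int q)^2\le4\delta A(\theta)$. ∎

The second lemma turns such bounds into a bound for adaptive experiments. A *record* is a list of at most $k$ requests together with a flag for each.

**Lemma 3.** *Consider populations with deterministic flags, indexed by $\theta\in[-1,1]$. For each record, let $\pi(\theta)$ be the probability that a random user would produce its flags. Suppose that each such $\pi$ is Lipschitz and satisfies $\pi'(\theta)^2\le\chi\,\pi(\theta)$ almost everywhere. Then for every $(n,k)$-experiment, the transcript distributions at $\theta=-1$ and $\theta=1$ are within total variation distance $\sqrt{n2^k\chi}$.*

*Proof.* By conditioning on the experiment's randomness, we may assume that it is deterministic. It then has finitely many transcripts $T$. Let $\pi_i^T$ be the probability function of user $i$'s record in $T$. If each user $i$ is drawn independently from its own population $\theta_i$, then $T$ has probability $\prod_i\pi_i^T(\theta_i)$. Thus
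$$\sum_T\prod_i\pi_i^T(\theta_i)=1\qquad\text{for all }\theta_1,\dots,\theta_n. \tag{6}$$

Fix a common $\theta$ at which all the $\pi_i^T$ are differentiable and satisfy the hypothesis. Let $S_i=(\pi_i^T)'/\pi_i^T$. When $\pi_i^T=0$, the hypothesis forces the derivative to vanish, and we set $S_i=0$. Differentiating (6) in $\theta_i$ and then in $\theta_j$ gives $\mathbb E[S_iS_j]=0$ for $i\ne j$.

Conditional on all the other users, the requests to user $i$ form a binary decision tree of depth at most $k$. Summing $(\pi')^2/\pi$ over its at most $2^k$ leaves gives $\mathbb E[S_i^2]\le2^k\chi$. Therefore
$$\sum_T\Big|\frac{d}{d\theta}\Pr\nolimits_\theta[T]\Big|=\mathbb E\Big|\sum_iS_i\Big|\le\sqrt{n2^k\chi}.$$
Integrating over $[-1,1]$ and dividing by $2$ proves the claim. ∎

### C.3 Proof of Theorem 4(b)

Let $0<\eta\le1/16$ be chosen later, and put $\delta=\eta/L$. For each $\theta\in[-1,1]$, we construct a JHK population with $D=2$ and $\nu=0$.

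**Dimension 1.** Choose a smooth function $\phi:\mathbb R\to\mathbb R$ such that:

- $\phi(x)=x$ outside $(4,6)$;
- $\frac18\le\phi(x)\le x$ on $[4,6]$;
- $\phi(x)\ge\frac15+(5-x)$ on $[4,5]$, with equality at $x=5$.

Choose a smooth $g:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,0]$ and to $0$ on $[\frac18,\infty)$. Set $e(x,y)=-(x-\phi(x))g(y)$. If $e(x,y)\ne0$, then $4<x<6$ and $y<\frac18$, so $c(x,y)\ge\phi(x)-y>0$. Hence Lemma 1 supplies $Q_1$ and $C_1$.

For $y\le0$ we have $c(x,y)=\phi(x)-y$. So the net cost of getting a draft $x>0$ past the detector is $\phi(x)$, in agreement with the notation of Section 4.2.

**Dimension 2.** Fix a smooth $\zeta$ supported in $[-1,1]$, with $\zeta(0)=0$, $\zeta'(0)=c_0>0$, and $|\zeta''|\le\frac13$. Then $|\zeta'|\le\frac13$ and $|\zeta|\le\frac13$. Let $G(t)=\sqrt{1+t^2}-1$, and define
$$B(s)=\eta\delta\,\zeta(s/\delta),\qquad\Psi(s)=\frac{s^2}2+\eta\delta\,G(s/\delta)+\theta B(s).$$
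The function $B$ satisfies the hypotheses of Lemma 2. We have $G\ge0$, $|G'|\le1$, and $0<G''\le1$, with $G''>\frac13$ on $[-1,1]$. It follows that
$$1\le\Psi''\le1+\tfrac43L,\qquad|\Psi'(s)-s|\le\tfrac1{12},\qquad\Psi(s)\ge\tfrac{s^2}2-\tfrac1{768},$$
$$\Psi(0)=0,\qquad\Psi'(0)=\theta\eta c_0 .$$
In particular, $|\Psi'(s)|\le\frac13$ and $|\Psi(s)|\le\frac1{12}$ for $|s|\le\frac14$.

Define $Q_2(x)=\min_{s\in\mathbb R}(\Psi(s)-sx)$. By Legendre duality, $Q_2$ is smooth and concave, $Q_2'(\Psi'(s))=-s$, and
$$\max_x\big(Q_2(x)+sx\big)=\Psi(s),\quad\text{attained only at }x=\Psi'(s). \tag{7}$$

Let $C_2(x,y)=\int_y^x(1+Q_2'(t)^2)\,dt$. Assumptions (A2)–(A4) are immediate. Since $1+v+v^2\ge\frac34$ for all real $v$, we have
$$Q_2(y)-C_2(x,y)\le Q_2(x)-\tfrac34(x-y).$$
This gives (A1). It also gives (A5), because the supremum there is attained at $x=x_0$. By (A1), no user edits the second coordinate.

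Up to a constant, the utility of a type $(h,\ell,\gamma)$ that chooses usage $\alpha$ and first output coordinate $y$ is
$$\big(\gamma-\kappa(\ell_1-h_1)+s\big)\alpha+Q_2(m_2(\alpha))-c(m_1(\alpha),y)-b\cdot1[y>0]. \tag{8}$$

**User types.** The population has four groups. The claims below hold for all $b\in[0,1]$ and $|s|\le\frac14$.

*Never flagged (mass $3/8$).* Take $h=(-2,0)$, $\ell=(-1,0)$, and $\gamma=\kappa+1$. This user chooses $\alpha=1$ and is never flagged.

*Always flagged (mass $1/4$).* Take $h=(2,0)$, $\ell=(3,0)$, and $\gamma=\kappa+1$. Evasion costs at least $2$, so this user chooses $\alpha=1$ and is always flagged.

*Backfiring (mass $1/8$).* Take $h=(4,0)$, $\ell=(5,0)$, and $\gamma=\kappa-\frac12$, and drop the constant $Q_2(0)$ from (8). The best flagged choice is $\alpha=0$, with utility $-b$. Evading gives
$$(s-\tfrac12)\alpha-\phi(4+\alpha)\le(s+\tfrac12)\alpha-\tfrac65,$$
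with equality at $\alpha=1$. So the best evading choice is $\alpha=1$, with utility $s-\frac7{10}\in(-1,0)$. Thus $\alpha(0,s)=0$ and $\alpha(1,s)=1$.

*Deterred (mass $1/4$).* Draw $(d,a)$ uniformly from $[\frac13,\frac23]^2$. Take
$$h_1=d+Q_2(-a),\qquad h=(h_1,-a),\qquad\ell=(h_1+2,\,1-a),\qquad\gamma=2\kappa .$$
The bounds on $\Psi$ give $0\le-Q_2(-a)\le\frac{a^2}2+\frac1{768}<\frac13$. Hence $0<h_1\le\frac23$. All of this user's drafts therefore have first coordinate in $(0,4)$, where $\phi(x)=x$.

By (8), a flagged choice gives at best $Q_2(\alpha-a)+s\alpha-b$. By (7), this is maximized at $\alpha=a+\Psi'(s)\in[0,1]$, with value $as+\Psi(s)-b$.

Evading gives the concave function $Q_2(\alpha-a)+s\alpha-h_1-2\alpha$. The bound $|\Psi'(s)-s|\le\frac1{12}$ implies $Q_2'(-a)\le a+\frac1{12}\le\frac34$, so the derivative at $\alpha=0$ is negative. The best evading choice is therefore $\alpha=0$, with value $-d$.

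The break-even penalty of this user is thus
$$R(s)=d+as+\Psi(s)\in\big[\tfrac1{12},\tfrac{11}{12}\big], \tag{9}$$
and the usage levels are $\alpha(0,s)=a+\Psi'(s)$ and $\alpha(1,s)=0$.

**Regularity and effect.** Mean usage is constant in $s$ at $b=1$. At $b=0$, its Lipschitz constant is at most $\frac14(1+\frac43L)\le L$. So the population is $L$-regular. Its mean effect is
$$\tau(0)=\frac18-\frac14\Big(\frac12+\theta\eta c_0\Big)=-\frac{\theta\eta c_0}4. \tag{10}$$

**Record probabilities.** The flags of the first three groups do not depend on $\theta$. By (9), each flag of a deterred user imposes a constraint of the form in Lemma 2, up to a null set of $(d,a)$. So every record has probability
$$\pi(\theta)=\pi_0+\tfrac94A(\theta),$$
where $\pi_0\ge0$ is constant and $A$ is as in Lemma 2. The lemma gives $(\pi')^2\le9\eta^2\delta\,\pi$.

When $k=1$, every record is consistent with either the never-flagged or the always-flagged group. Then $\pi\ge\frac14$ and $|\pi'|\le\eta\delta$, which gives the stronger bound $(\pi')^2\le4\eta^2\delta^2\,\pi$.

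**Parameter settings.** We apply Lemma 3, recalling that $\delta=\eta/L$.

- For $k=1$, take $\eta=\frac1{16}\min\{1,L^{1/2}n^{-1/4}\}$. Then $n2^k\chi=8n\eta^4/L^2<\frac14$.
- For $k\ge2$, take $\eta=\frac1{16}\min\{1,(L/(2^kn))^{1/3}\}$. Then $n2^k\chi=9n2^k\eta^3/L<\frac14$.

In both cases, the transcripts at $\theta=\pm1$ are within total variation distance $\frac12$. The two error probabilities of any sign test therefore sum to at least $\frac12$. By (10), the two effects are $\mp\eta c_0/4$. This proves the theorem for $k=1$. It also proves it for $k\ge2$ whenever $(L/(2^kn))^{1/3}\ge n^{-1/2}$.

**The remaining case.** Here $r(n,k)\le2n^{-1/2}$. Fix $\theta=0$ and $\eta=\frac1{16}$, and put $\rho=1/(16\sqrt n)$. Give the backfiring group mass $\frac18\pm\rho$ and the never-flagged group mass $\frac38\mp\rho$. Both populations are $L$-regular, and their effects are $\tau(0)=\pm\rho$.

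The two type distributions differ by $2\rho$ on two atoms, each of mass at least $\frac1{16}$. Their Kullback–Leibler divergence is at most their $\chi^2$ divergence, which is at most $128\rho^2=1/(2n)$. By Pinsker's inequality, the distributions of $n$ independent types are within total variation distance $\frac12$. A transcript is a function of these types and the experiment's randomness, so the two error probabilities again sum to at least $\frac12$. ∎
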